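# Minimax-Optimal Offline Reinforcement Learning for Every Optimized Certainty Equivalent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Risk-sensitive offline reinforcement learning (RL) seeks a policy that guards against poor outcomes using only logged data. Wang et al. (2026) posed this problem for dynamic and static optimized certainty equivalents (OCE) under single-policy concentrability. We give algorithms and lower bounds that match up to logarithms for both tabular formulations and every finite utility. Let $S,A,H,C$ denote the number of states, the number of actions, the horizon and the concentrability. For dynamic OCE, one modulus of continuity governs the minimax error among learners with deterministic output, up to one extra state. There is no polynomial gap in $H$, and the logarithms involve neither the sample size nor the utility. Over $L$-Lipschitz utilities, the worst-case sample complexity is $\widetilde\Theta(T^3L^{H-1}SC/\varepsilon^2)$, where $T=\min\{H,L/(L-1)\}$. This corrects the polynomial guarantee stated by Wang et al. For static OCE, we express the minimax error through the OCE of two-point lotteries. It depends on the number of actions that the optimal policy uses at one state, and this dependence persists when the optimal policy is unique.

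## 1 Introduction

Offline RL learns a policy from trajectories that have already been collected. The applications that rule out exploration are often those in which rare losses matter, so it is natural to replace the expected return by a risk measure. The optimized certainty equivalent of Ben-Tal and Teboulle (2007) covers conditional value-at-risk (CVaR), entropic risk and a mean–variance criterion through the choice of a utility $u$. It can be applied at every step (dynamic OCE) or once to the total return (static OCE).

Wang et al. (2026) began the offline study of both formulations. For an $L$-Lipschitz utility and $K$ trajectories, they state upper bounds of order $H^2L\sqrt{SC/K}$. Their lower bound has a different dependence on $u$ and $H$, and it equals zero for CVaR at any level below $1-1/(2H)$. This leaves the following question.

> *For a given utility, what is the smallest achievable error, and can one algorithm attain it for all utilities?*

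There are three difficulties. First, a nested risk measure can amplify errors at rarely visited states. The required sample size may then be exponential in $H$, so even a factor $\log K$ can hide a power of the horizon. Second, a hard instance must perturb all steps at once while keeping every state of the optimal policy covered. Third, an optimal static policy may use many actions at one state.

**Our Contributions.**

- We give a pessimistic algorithm for dynamic OCE that is minimax optimal for every utility, up to a factor $\log^4(SAH/\varepsilon\delta)$ and one extra state (Theorems 5 and 8).
- We find the sharp guarantee under the Lipschitz assumption of Wang et al. (2026), up to one logarithm in sample size (Theorems 6 and 10). It improves their rate by $\sqrt H$ when $L\le1+1/H$. For every fixed $L>1$, it shows that their dynamic theorem is false as stated.
- For static OCE and every utility, we prove matching bounds of order $\omega(HSJC/K)$. Here $\omega$ is explicit, and $J$ bounds the number of actions an optimal policy uses at a state and step (Theorems 7 and 11). For $J=1$, this improves their rate by at least $\sqrt{HL}$.
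- For static CVaR, we show that $J$ of order $A$ can be forced even when the optimal policy is unique.

### 1.1 Related Works

Risk-neutral offline RL under single-policy concentrability was developed by Rashidinejad et al. (2021), Xie et al. (2021) and Li et al. (2024). Its optimal rate is $\sqrt{H^3SC/K}$. We use the two-fold subsampling of Li et al. Our estimator is a quantile of batch means. Cassel and Rosenberg (2026) used that device, together with the inequality of Feige (2006), for bonus-free risk-neutral exploration.

For online iterated CVaR at level $\alpha$, Du et al. (2023) identified the factor $\alpha^{-(H-1)}$, with polynomial gaps in $H$, $S$ and $1/\alpha$. Our CVaR instance extends their chain construction. We also use the reweighted kernel that Xu et al. (2023) applied to online dynamic OCE. Budget augmentation for static objectives comes from Bäuerle and Ott (2011) and Wang et al. (2025), and Wang et al. (2023) found the online $\alpha^{-1/2}$ dependence of static CVaR.

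In the offline setting, Zhang et al. (2024) treat entropic risk in linear MDPs. Bahrami et al. (2026) treat discounted entropic risk, with a gap of the effective horizon divided by the smallest optimal occupancy. Wan et al. (2026) study general risk functionals in contextual bandits. Mortensen and Talebi (2026) study recursive OCE with a generative model. Describing minimax rates by a Hellinger modulus goes back to Donoho and Liu (1991).

## 2 Problem Setup

### 2.1 Offline Reinforcement Learning

An episodic MDP has a state set $\mathcal S$ of size $S$, $A$ actions, horizon $H\ge2$, kernels $\mathbb P_h$ and a fixed initial state $s_1$. Rewards $r_h(s,a)\in[0,1]$ are deterministic. The learner knows neither kernels nor rewards, and receives $K$ independent trajectories of an unknown policy $\mu$. The transition at step $H$ affects no value and is fixed arbitrarily. We write $d_h^\pi(s,a)$ for occupancies and call a pair $(h,s)$ a *cell*.

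**Definition 1 (Single-policy concentrability).** A policy $\pi$ is *$C$-covered* if $d_h^\pi(s,a)\le C\,d_h^\mu(s,a)$ for all $h,s,a$.

A learner is *$\varepsilon$-accurate* on a class if its suboptimality is at most $\varepsilon$ with probability at least $7/8$ on each instance. Throughout, $\varepsilon\in(0,H]$, and $c$ is a positive absolute constant that may change between occurrences. We write $Pf$ for an expectation and $D^2(P,P')=\sum_x(\sqrt{P(x)}-\sqrt{P'(x)})^2$.

### 2.2 Optimized Certainty Equivalent

A *utility* is a concave nondecreasing function $u:\mathbb R\to\mathbb R$ with $u(0)=0$ and $u(t)\le t$. Its OCE is
$$\rho(X)=\sup_{b\in\mathbb R}\{b+\mathbb E\,u(X-b)\}.$$
We write $\rho(\nu)$ for the OCE of a law $\nu$, and $\rho_P(V)$ for that of $V(x)$ with $x\sim P$. CVaR at level $\alpha$ has $u(t)=\min\{t,0\}/\alpha$, which is $1/\alpha$-Lipschitz. The following facts are standard (Ben-Tal and Teboulle, 2007) or immediate from the definition.

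**Property 2.** For bounded $X$, the OCE is monotone, translation equivariant, concave in $X$ and convex in the law of $X$. Moreover, $\min X\le\rho(X)\le\mathbb EX$, and a maximizing $b$ exists in $[\min X,\max X]$. Lowering $b$ by $\varsigma$ lowers the objective by at most $\varsigma$.

### 2.3 Dynamic-OCE RL

For a Markov policy, set $V^\pi_{H+1}=0$ and
$$V_h^\pi(s)=\sum_a\pi_h(a|s)\big[r_h(s,a)+\rho_{\mathbb P_h(\cdot|s,a)}(V^\pi_{h+1})\big].$$
A deterministic policy attains the optimum. Let $\mathrm{SubOpt_D}(\pi)=V_1^*(s_1)-V_1^\pi(s_1)$. With $A,H,C$ fixed, $\mathcal I_{\rm dyn}(S)$ denotes the $S$-state instances that have a $C$-covered deterministic optimal policy.

Let $\bot$ be a terminal state of value zero. A *chain* $\mathsf c=(r,P)$ assigns to each cell a *row*, consisting of a reward in $[0,1]$ and a law on $\mathcal S\cup\{\bot\}$. Its values satisfy $V_h(s)=r_h(s)+\rho_{P_h(\cdot|s)}(V_{h+1})$, and we put $V(\mathsf c)=V_1(s_1)$.

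**Definition 3 (Dynamic modulus).** Let $\eta>0$, and let $\mathsf c=(r,P)$ be a chain that puts no mass on $\bot$, with occupancies $d_h(s)$. A cell is *rare* if $d_h(s)\le\eta$. A chain $\mathsf c'=(r',P')$ is an *$\eta$-perturbation* of $\mathsf c$ if, at every cell that is not rare,
$$r'_h(s)=r_h(s),\qquad d_h(s)\,D^2\big(P_h(\cdot|s),P'_h(\cdot|s)\big)\le\eta.$$
Define $\mathcal W_S(\eta)=\sup\{V(\mathsf c)-V(\mathsf c')\}$ over all such pairs.

### 2.4 Static-OCE RL

Policies may now be randomized and history dependent. With $R^\pi$ the total return, let $\mathrm{SubOpt_S}(\pi)=\max_{\pi'}\rho(R^{\pi'})-\rho(R^\pi)$. This evaluates the policy that is executed, including its initial budget. Wang et al. (2026) instead maximize over that budget after learning.

The class $\mathcal I_{\rm stat}(J)$ contains the instances with a $C$-covered optimal policy that gives positive occupancy to at most $J$ actions at each cell. Taking $J=A$ imposes coverage alone.

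**Definition 4 (Static modulus).** Put $M=H-1$. Let $X_p$ equal $0$ with probability $p$ and $M$ otherwise. Define
$$\psi(p)=M-\rho(X_p),\qquad \omega(\eta)=\sup_{0<p\le1}\psi(p)\min\{1,\sqrt{\eta/p}\}.$$

Note that $\omega(\lambda\eta)\le\sqrt\lambda\,\omega(\eta)$ for $\lambda\ge1$, and that $\omega(\eta)=M$ for $\eta\ge1$.

| Risk measure | Order of $\omega(\eta)$ | Range |
|---|---|---|
| Mean | $M\sqrt\eta$ | $\eta\le1$ |
| CVaR at level $\alpha$ | $M\sqrt{\eta/\alpha}$ | $\eta\le\alpha$ |
| Mean–variance with weight $\lambda$ | $M\sqrt{(1+\lambda M)\eta}$ | $\eta\le(1+\lambda M)^{-1}$ |
| Entropic risk with $\beta M\ge1$ | $\beta^{-1}e^{\beta M/2}\sqrt\eta$ | $\eta\le e^{-\beta M}$ |

*Table 1: The static modulus, computed in Appendix A.2.*

## 3 Risk-Sensitive Offline RL with OCE

Both algorithms use the same estimator. For $\delta\in(0,1)$ and a large absolute constant $c_0$, set
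$$\iota=\log\frac{2SAH^2}{\varepsilon\delta},\qquad k=\lceil c_0\iota\rceil,\qquad \varsigma=\frac1{\lceil2H/\varepsilon\rceil},\qquad \mathcal B=\varsigma\mathbb Z\cap[0,H].$$

Split the data into two sets of $\lfloor K/2\rfloor$ trajectories. Let $N'_h(s,a)$ count visits in the first set, and put $m=m_h(s,a)=\lfloor N'_h(s,a)/(4k)\rfloor$. Divide the first $km$ successors of $(h,s,a)$ in the second set into $k$ batches of size $m$. If there are too few, reset $m=0$.

For $m\ge1$ and a function $f\ge f(\bot)$ on $\mathcal S\cup\{\bot\}$, give a batch $x_1,\dots,x_m$ the score
$$\frac{f(\bot)+f(x_1)+\dots+f(x_m)}{m+1}.$$
Let $\mathsf{QM}_{h,s,a}(f)$ be the $\lceil k/25\rceil$-th smallest score. When $m\ge1$, the reward $r_h(s,a)$ has been observed.

### 3.1 Dynamic-OCE Quantile Value Iteration

**Algorithm.** `DOCE-QVI` sets $\widehat V_{H+1}=0$ and $\widehat V_h(\bot)=0$. For $h=H,\dots,1$, it computes
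$$\widehat Q_h(s,a)=\begin{cases}r_h(s,a)+\max_{b\in\mathcal B}\big\{b+\mathsf{QM}_{h,s,a}\big(u(\widehat V_{h+1}-b)\big)\big\},&m\ge1,\\0,&m=0,\end{cases}$$
and $\widehat V_h(s)=\max_a\widehat Q_h(s,a)$. It returns a deterministic greedy policy $\widehat\pi$. Taking $b=0$ shows that $\widehat V_h\ge0$, so each call to $\mathsf{QM}$ is valid.

**Theoretical Result.**

**Theorem 5.** For every utility and every instance in $\mathcal I_{\rm dyn}(S)$, with probability at least $1-\delta$,
$$\mathrm{SubOpt_D}(\widehat\pi)\le\mathcal W_S(cC\iota/K)+\varepsilon.$$

**Theorem 6.** Let $u$ be $L$-Lipschitz on $[-H,H]$, and put $T=\min\{H,L/(L-1)\}$, with $T=H$ if $L=1$. Then
$$\mathcal W_S(\eta)\le c\Big(\sqrt{T^3L^{H-1}S\eta}+T^2L^{H-1}S\eta\Big).$$
Hence, for $\varepsilon\le T$, `DOCE-QVI` has suboptimality at most $2\varepsilon$ with probability at least $1-\delta$ once $K\ge c\iota\,T^3L^{H-1}SC/\varepsilon^2$.

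### 3.2 Static-OCE Quantile Value Iteration

**Algorithm.** `SOCE-QVI` rounds rewards down to multiples $\bar r$ of $\varsigma$. Budgets at step $h$ range over $\varsigma\mathbb Z\cap[1-h,H]$. It sets $\widehat V_{H+1}(s,b)=\widehat V_h(\bot,b)=u(-b)$ and computes
$$\widehat Q_h(s,b,a)=\begin{cases}\mathsf{QM}_{h,s,a}\big(\widehat V_{h+1}(\cdot,b-\bar r_h(s,a))\big),&m\ge1,\\u(-b),&m=0,\end{cases}$$
with $\widehat V_h=\max_a\widehat Q_h$. By induction, $\widehat V_h(s,b)\ge u(-b)$.

The returned policy $\widehat\pi$ starts from $\widehat b\in\arg\max_{b\in\mathcal B}\{b+\widehat V_1(s_1,b)\}$. It acts greedily and subtracts each rounded reward from its budget. Neither algorithm needs to know $C$ or $J$, and both use polynomially many arithmetic operations and evaluations of $u$.

**Theoretical Result.**

**Theorem 7.** Let $\pi^*$ be an optimal static policy, and let $\kappa=\sum_{h,s,a}d_h^{\pi^*}(s,a)/d_h^\mu(s,a)$, with $0/0=0$. For every utility, with probability at least $1-\delta$,
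$$\mathrm{SubOpt_S}(\widehat\pi)\le c\sqrt\iota\;\omega(\kappa/K)+\varepsilon.$$
On $\mathcal I_{\rm stat}(J)$, one may take $\kappa\le HSJC$.

If $u$ is $L$-Lipschitz on $[-H,H]$, then $\omega(\eta)\le M\sqrt{L\eta}$ (Appendix A.2). The first term is then at most $c\sqrt{\iota H^3LSJC/K}$.

## 4 Information-Theoretic Lower Bounds

Our main lower bound shows that the dynamic modulus cannot be improved for any utility.

**Theorem 8.** Let $A\ge3$, $C\ge32$ and $\ell=\log(2SH^2/\varepsilon)$. Suppose that a possibly randomized learner returns deterministic Markov policies and is $\varepsilon$-accurate on $\mathcal I_{\rm dyn}(S+1)$ with $K$ trajectories. Then
$$\mathcal W_S(\eta)\le c\,\ell^3\,(1+\eta K/C)\,\varepsilon\qquad\text{for all }\eta>0.$$

Taking $\eta=cC\iota/K$ and applying Theorem 5 gives the following.

**Corollary 9.** Whenever such a learner exists, `DOCE-QVI` with the same $K$ has suboptimality at most $c\iota^4\varepsilon$ on $\mathcal I_{\rm dyn}(S)$, with probability at least $1-\delta$. The constant does not depend on $u$.

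The next two theorems also cover learners that return randomized policies. Both assume $S,H\ge8$ and $A,C\ge32$.

**Theorem 10.** For CVaR at level $1/L$, every $\varepsilon$-accurate learner on $\mathcal I_{\rm dyn}(S)$ satisfies
$$\varepsilon\ge c\min\Big\{T,\sqrt{T^3L^{H-1}SC/K}\Big\}.$$

For fixed $L>1$ and $K=\lceil L^HSC\rceil$, the error is therefore bounded away from zero. The dynamic bound of Wang et al. (2026) tends to zero along this sequence as $H\to\infty$. Their proof uses $u(x)-u(y)\le x-y$ for $x\ge y$, which fails wherever $u$ has slope above one.

**Theorem 11.**

1. For every utility and $1\le J\le A$, every $\varepsilon$-accurate learner on $\mathcal I_{\rm stat}(J)$ satisfies
$$\varepsilon\ge\frac{c\,\omega(HSJC/K)}{\log(2J)}.$$
2. For CVaR at level $\alpha<1$ and $A\le S$, the bound
$$\varepsilon\ge\frac{cH}{\log A}\min\Big\{1,\sqrt{\frac{HSAC}{\alpha K}}\Big\}$$
holds even if accuracy is required only on the instances of $\mathcal I_{\rm stat}(A)$ with a unique optimal policy. Uniqueness disregards unreachable histories and choices among identical actions.

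Thus no guarantee of order $H^2L\sqrt{SC/K}$ can hold for the executed static policy under coverage alone.

## 5 Theoretical Analysis

### 5.1 Analysis of the Upper Bounds

**Proof Sketch of Theorems 5–7.** With high probability, $\mathsf{QM}(f)$ lies between the true mean of $f$ and its smallest mean over a Hellinger ball. The radius does not depend on the scale of $f$. After exchanging the maximum over $b$ with the minimum over the ball, the learned policy is at least as good as the optimal policy in a perturbed model. In the dynamic case, this model is an $\eta$-perturbation. In the static case, its return law is Hellinger-close to the true one, and Lemma 12 bounds the resulting loss.

### 5.2 Analysis of the Lower Bounds

**Proof Sketch of Theorem 8.** We hide the rows of two chains behind randomly labelled actions. Any learner misses a constant fraction of the labels. Fixing the missed cells to the worse row and repeating shows that the two values differ by $O(\varepsilon\log SH)$.

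This argument needs coverage, which an arbitrary perturbation can destroy. We therefore join the chains by an exponential family of kernels that extends $q\asymp\ell$ times beyond its endpoint. Along the extended family, occupancies above a small floor change by at most a polynomial factor. They are log-convex in the parameters, so moving a fraction $1/q$ of the way increases them by at most a factor two. One extra state lets the behavior policy supply the floor.

**Proof Sketch of Theorems 10 and 11.** Both use a common family of Bernoulli testing problems. These are placed on a rare branch to which the risk measure gives large weight.

## 6 Conclusion

We have matched upper and lower bounds, up to logarithms, for tabular offline RL with every finite utility in both OCE formulations. The general dynamic lower bound uses one extra state and concerns deterministic output policies. The explicit dynamic and static lower bounds need neither restriction. We have not treated $C<32$ or linear function approximation.

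---

# Appendix

## A Discussions of OCE

### A.1 An Auxiliary Property of OCE

**Lemma 12.** If $\nu,\nu'$ are finitely supported laws on $[0,M]$ with $D^2(\nu,\nu')\le\eta$, then $\rho(\nu)-\rho(\nu')\le5\omega(\eta)$.

*Proof.* We may assume $0<\eta<1$. Put $w=\omega(\eta)$ and $f_b(x)=u(M-b)-u(x-b)\ge0$. By concavity, $f_b(x)$ is nondecreasing in $b$.

Let $b^*$ and $b_0$ be maximizers for $\nu$ and $X_\eta$. Put $b=\min\{b^*,b_0\}$ and $f=f_b$. We have
$$w\ge\psi(\eta)=[M-b_0-u(M-b_0)]+\eta f_{b_0}(0),$$
and both terms are nonnegative. Hence $f\le w/\eta$. Also,
$$b+\nu u(\cdot-b)\ge\rho(\nu)-w.\tag{1}$$
This is clear if $b=b^*$. Otherwise the left side is at least $M-w-\nu f$, while $\rho(\nu)\le M-\nu f_{b^*}\le M-\nu f$.

Let $u'$ be the right derivative and $a=u'(M-b)$. Since $b\le b^*$, we have $a\le\nu u'(\cdot-b)\le1$. Let $p(x)$ be the largest $p\in[0,1]$ with $pu'(x-b)+(1-p)a\le1$. If $a=1$, then $p(x)=1$ for $\nu$-almost every $x$. If $a<1$, then
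$$\frac1{p(x)}\le1+\frac{u'(x-b)-a}{1-a}.$$
In both cases $\nu(1/p)\le2$.

Fix $x$ in the support of $\nu$ and put $p=p(x)$. For the law $p\delta_x+(1-p)\delta_M$, the OCE objective has nonnegative left derivative at $b$. It therefore has a maximizer $b'\ge b$. By monotonicity,
$$M-\psi(p)\le b'+u(M-b')-pf_{b'}(x)\le M-pf(x).$$
If $p\ge\eta$, this gives $f(x)\le\psi(p)/p\le w/\sqrt{\eta p}$. If $p<\eta$, the same bound follows from $f\le w/\eta$. Thus $\nu f^2\le2w^2/\eta$.

Inequality (7) in Appendix D gives $(\nu'-\nu)f\le(1+2\sqrt2)w$. Combine this with (1) and $\rho(\nu')\ge b+\nu'u(\cdot-b)$. ∎

### A.2 Evaluation of the Static Modulus

Taking $b=M$ gives $\psi(p)\le\min\{M,p|u(-M)|\}$. Hence $\omega(\eta)\le\sqrt{M|u(-M)|\eta}$. This proves the Lipschitz bound and the upper bounds in the first three rows of Table 1. For the mean and CVaR, equality follows by taking $p=1$ and $p=\alpha$.

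The mean–variance utility is $t-\lambda t^2$ up to its maximum and constant afterwards. It satisfies $u(t)\le zt+(z-1)^2/(4\lambda)$ for $z\ge0$. Taking $p=1/(1+\lambda M)$ and $z=\mathbf 1\{X_p=0\}/p$ gives $\rho(X_p)\le M/4$, which proves the lower bound.

For $u(t)=(1-e^{-\beta t})/\beta$, we have $\psi(p)=\beta^{-1}\log(1+p(e^{\beta M}-1))$. Use $\log(1+x)\le\sqrt x$ for the upper bound and $p=e^{-\beta M}$ for the lower bound.

## B Proofs for Section 3

### B.1 Lemmas for Theorems 5 and 7

**Lemma 13.** Fix $f\ge f(\bot)$ and form $\mathsf{QM}(f)$ from $km$ independent samples of $P$. With probability at least $1-2e^{-k/500}$,
$$\min\{P'f:D^2(P,P')\le7/m\}\le\mathsf{QM}(f)\le Pf,$$
where $P'$ ranges over laws on $\mathcal S\cup\{\bot\}$.

*Proof.* If $Pf=f(\bot)$, every score equals $Pf$. Otherwise apply Lemma 19 to $(f-f(\bot))/(Pf-f(\bot))$. It shows that each score is at most $Pf$ with probability at least $1/13$.

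Let $Q$ minimize $Qf$ subject to $\mathrm{KL}(Q\|P)\le5/m$. The Cramér–Chernoff bound for a batch mean $\bar f$ is
$$\Pr(\bar f\le x)\le\exp\big(-m\inf\{\mathrm{KL}(Q'\|P):Q'f\le x\}\big).$$
Letting $x\uparrow Qf$ gives $\Pr(\bar f<Qf)\le e^{-5}$. Put $P'=(mQ+\delta_\bot)/(m+1)$. Each score is below $P'f$ with probability at most $e^{-5}$, and $D^2(P,P')\le7/m$ by convexity.

Both $1/13-1/25$ and $1/25-e^{-5}$ exceed $0.033$. Hoeffding's inequality over the $k$ batches finishes the proof. ∎

**Lemma 14.** Let $\gamma_h(s,a)=336k/(Kd_h^\mu(s,a))$. For either algorithm, the following holds for all $(h,s,a)$ with probability at least $1-\delta$. If $m=0$, then $\gamma_h(s,a)\ge2$. If $m\ge1$, then every call at $(h,s,a)$ satisfies
$$\min\{P'f:D^2(P,P')\le\gamma_h(s,a)\}\le\mathsf{QM}(f)\le Pf,\qquad P=\mathbb P_h(\cdot|s,a).$$

*Proof.* The case $K=1$ is trivial. Otherwise put $\lambda=\lfloor K/2\rfloor d_h^\mu(s,a)$, so that $\gamma_h(s,a)\ge112k/\lambda$.

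If $\lambda\le2k$, Chernoff's bound gives $m=0$ except with probability $e^{-2k/3}$. If $\lambda>2k$, both visit counts lie in $[\lambda/2,2\lambda]$ except with probability $4e^{-k/4}$. Outside these exceptions, no reset occurs and $m+1\ge\lambda/(8k)$. This gives the claim for $m=0$, and $7/m\le\gamma_h(s,a)$ for $m\ge1$.

Generate the second data set from independent infinite sequences of successors, one for each $(h,s,a)$, consumed in order. Consider an ideal run that never resets and uses the true rewards and the first $km$ entries of each sequence. It agrees with the actual run outside the exceptions above.

Given the first data set, the functions queried by the ideal run at step $h$ depend only on sequences at later steps. Lemma 13 therefore applies to each call. There are at most $cSAH^3/\varepsilon$ calls, so a union bound completes the proof. ∎

### B.2 Proof of Theorem 5

Work on the event of Lemma 14. Its upper bound gives $\widehat Q_h\le r_h+\rho_{\mathbb P_h}(\widehat V_{h+1})$. By induction, $0\le\widehat V_h\le V_h^{\widehat\pi}\le H$.

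Suppose $m_h(s,a)\ge1$. The Hellinger ball is convex and compact, and $b+P'u(\widehat V_{h+1}-b)$ is concave in $b$ and linear in $P'$. Rounding $b$ down and using the minimax theorem gives
$$\widehat Q_h(s,a)\ge r_h(s,a)+\min_{P':\,D^2(\mathbb P_h(\cdot|s,a),P')\le\gamma_h(s,a)}\rho_{P'}(\widehat V_{h+1})-\varsigma.$$

Let $\mathsf c$ be the chain of the covered optimal policy $\pi^*$. Define $\mathsf c'$ at each cell using $a=\pi_h^*(s)$. If $m\ge1$, take the true reward and the minimizing $P'$. If $m=0$, take the row $(0,\delta_\bot)$.

Coverage gives $d_h(s)\gamma_h(s,a)\le\eta:=336kC/K$ whenever $d_h(s)>0$. In particular, cells with $m=0$ are rare, and $\mathsf c'$ is an $\eta$-perturbation. Backward induction gives
$$V_1^{\widehat\pi}(s_1)\ge\widehat V_1(s_1)\ge V(\mathsf c')-H\varsigma\ge V_1^*(s_1)-\mathcal W_S(\eta)-\varepsilon.\qquad∎$$

### B.3 Proof of Theorem 6

Fix $\mathsf c=(r,P)$, with values $V$. Choose its worst $\eta$-perturbation by backward induction, and call the resulting values $V'$. Put $n_h=H-h+1$ and $\gamma=\min\{1,\eta/d_h(s)\}$. Since the original row is admissible,
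$$e_h(s):=r_h(s)+\rho_P(V'_{h+1})-V_h'(s)\ge0.$$

**Reweighting.** At each cell, let $b\in[0,H-h]$ attain $\rho_P(V'_{h+1})$, and put $f=u(V'_{h+1}-b)$. First-order optimality gives supergradients $Z\in\partial u(V'_{h+1}-b)$ with $0\le Z\le L$ and $PZ=1$. Let $Q=ZP$. Concavity gives, for every $U$,
$$\rho_P(U)\le\rho_P(V'_{h+1})+Q(U-V'_{h+1}).\tag{2}$$
Write $\mathbb E_Q$ for the chain with these kernels. Iterating (2) with $U=V_{h+1}$ yields
$$V_1(s_1)-V_1'(s_1)\le E:=\sum_h\mathbb E_Qe_h.$$
Also, $Q\le LP$ gives $\mathbb E_Q\gamma\le L^{h-1}S\eta$ at step $h$.

**One-step error.** We have $e_H\le\gamma$. For $h<H$,
$$e_h\le2\sqrt{\gamma\operatorname{Var}_Pf}+\gamma Ln_h.$$
This is trivial at rare cells, and elsewhere it follows from (7) applied to $f-Pf$. We claim that
$$\operatorname{Var}_Pf\le6L\big[\operatorname{Var}_QV'_{h+1}+(1-1/L)n_h^2\big].$$
If $L\ge2$, then $|f|\le n_h(1+Z)$, so $Pf^2\le(3+L)n_h^2\le3Ln_h^2$. If $L\le2$, use $\operatorname{Var}_Pf\le L^2P(V'_{h+1}-QV'_{h+1})^2$ and $P(1-Z)_+=P(Z-1)_+\le1-1/L$. This proves the claim.

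Put $v_h=\mathbb E_Q\operatorname{Var}_QV'_{h+1}$ and $x_h=L^hS\eta$. Since $1-1/L\le1/T$, Cauchy–Schwarz gives
$$\mathbb E_Qe_h\le c\sqrt{x_h(v_h+n_h^2/T)}+x_hn_h\qquad(h<H).\tag{3}$$

**Total variance.** Put $a_j=r_j+\rho_P(V'_{j+1})-QV'_{j+1}$, which is nonnegative by (2) with $U=0$. Then $QV'_{j+1}=V_j'+e_j-a_j$. For $j\ge h$, this implies $(QV'_{j+1})^2\ge(V_j')^2-2n_ha_j$. Telescoping both relations gives
$$\sum_{j\ge h}v_j\le2n_h\sum_{j\ge h}\mathbb E_Qa_j\le2n_h(n_h+E).$$

**Summation.** Let $x=L^{H-1}S\eta$, so that $\mathbb E_Qe_H\le x$. Divide the steps $H-1,H-2,\dots,1$ into consecutive blocks of length $\lceil T\rceil$, numbered from zero. In block $i$, we have $n_h\le3(i+1)T$ and $x_h\le xe^{-i}$. The latter holds because either there is only one block or $L^{-T}\le e^{-1}$.

Apply Cauchy–Schwarz to (3) within each block and sum over $i$. This gives
$$E\le c\big(\sqrt{T^3x}+\sqrt{T^2xE}+T^2x\big).$$
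Solving for $E$ proves the bound on $\mathcal W_S$. The sample size follows from Theorem 5. ∎

### B.4 Proof of Theorem 7

Write $\pi^*$ as a mixture over its first action. By convexity in the law, every component of positive weight is optimal, and one of them has no larger $\kappa$. We may thus assume that the first action is deterministic.

Work on the event of Lemma 14, and put $\eta=3360k\kappa/K$. If $m=0$ at that first action, then $\eta\ge1$ and $5\omega(\eta)\ge H$, so there is nothing to prove. Assume otherwise.

By backward induction, $\widehat V_h(s,b)$ is at most the expectation of $u(\sum_{j\ge h}\bar r_j-b)$ under the greedy policy. Hence $\rho(R^{\widehat\pi})\ge\widehat b+\widehat V_1(s_1,\widehat b)$.

For an initial budget $b\in\mathcal B$, run $\pi^*$ in the following modified process. If $m=0$, move to $\bot$ with no reward. Otherwise collect $\bar r$ and move according to the minimizing law of Lemma 14 for the current budget. Stop at $\bot$. If $\nu_b$ is the law of the resulting return, backward induction gives
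$$\widehat V_1(s_1,b)\ge\nu_bu(\cdot-b).$$

Let $\nu$ be the true law of the rounded return of $\pi^*$. Lemma 20 and data processing give
$$D^2(\nu,\nu_b)\le10\sum_{h,s,a}d_h^{\pi^*}(s,a)\gamma_h(s,a)=\eta.$$
Both laws are supported on the grid points of $\bar r_1+[0,M]$. Apply the minimax theorem to the Hellinger ball of laws on this grid, and then Lemma 12:
$$\rho(R^{\widehat\pi})\ge\min_{D^2(\nu,\nu')\le\eta}\rho(\nu')-\varsigma\ge\rho(R^{\pi^*})-5\omega(\eta)-(H+1)\varsigma.$$
Finally, $\omega(\eta)\le c\sqrt\iota\,\omega(\kappa/K)$ and $(H+1)\varsigma\le\varepsilon$. ∎

## C Proofs for Section 4

### C.1 Lemmas for Theorem 8

Assume throughout C.1 and C.2 that the learner of Theorem 8 exists.

Consider two chains $\mathsf c^+$ and $\mathsf c^-$. A *hybrid* takes the row of one of them at each cell. Let $\bar d$ be the occupancy under the average of their kernels. A trajectory visits each cell at most once, so $\bar d$ is also the average occupancy of all hybrids. Let $\Delta_h(s)$ be the squared Hellinger distance between the two transition laws if the rewards agree, and $2$ otherwise.

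**Lemma 15.** Let $0\le\zeta\le1/(2H)$. Suppose that at every cell:

- (a) every hybrid has occupancy at most $2\max\{\bar d_h(s),\zeta/S\}$;
- (b) $(\bar d_h(s)+H\zeta)\Delta_h(s)\le C/(256K)$.

Then $V(\mathsf c^+)-V(\mathsf c^-)\le c\ell\varepsilon+H^2\zeta$.

*Proof.* **Instances.** Put $\beta=16/C\le1/2$. For a set $F$ of cells and labels $\sigma\in\{1,2\}^F$, define an MDP on $\mathcal S\cup\{\bot\}$, with $\bot$ now an ordinary state.

- At a cell in $F$, action $\sigma$ has the row of $\mathsf c^+$, and the other action in $\{1,2\}$ has the row of $\mathsf c^-$. At other cells, both have the row of $\mathsf c^-$.
- At $(1,s_1)$, action 3 pays zero and moves to $\bot$. All remaining actions on $\mathcal S$ copy action 1.
- At $\bot$, action 2 pays zero. It moves to a uniform state of $\mathcal S$ with probability $2\beta\zeta$ and otherwise stays. Every other action pays $H\zeta$ and stays.

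The behavior policy first plays actions $1,2,3$ with probabilities $\beta/2,\beta/2,1-\beta$. Afterwards it is uniform on $\{1,2\}$.

**Coverage.** Since OCE is at most the mean, action 1 is optimal at $\bot$. The optimal value there lies in $[0,H^2\zeta]$. Some deterministic optimal policy therefore never leaves $\bot$, and either starts with action 3 or follows a hybrid using actions 1 and 2.

Let $\nu_h(s)$ be the probability that the behavior policy is at $s$ at step $h$ and plays action 1 or 2. For $h\ge2$, we have $\nu_h(\bot)\ge(1-\beta)(1-H\beta\zeta)\ge1/4$. For $s\in\mathcal S$,
$$\beta\bar d_h(s)\le\nu_h(s)\le\beta(\bar d_h(s)+H\zeta),\qquad \nu_h(s)\ge\frac{\beta\zeta}{4S}\quad(h\ge3).$$
By (a), the coverage ratio on $\mathcal S$ is at most $16/\beta=C$ for $h\ge3$. For $h\le2$, the same holds because hybrid occupancies are at most $2\bar d_h$. The ratios at $\bot$ and for action 3 are at most 8. All these instances thus belong to $\mathcal I_{\rm dyn}(S+1)$.

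**Testing.** The optimal value does not depend on $\sigma$. Call it $\Phi(F)$. Then
$$\Phi(\text{all cells})\ge V(\mathsf c^+),\qquad\Phi(\emptyset)\le V(\mathsf c^-)+H^2\zeta.$$

Fix $F\ne\emptyset$ and draw $\sigma$ uniformly, as in Assouad's method. Read the learned action as the guess 2 if it equals 2, and as the guess 1 otherwise. Call a cell *missed* if the guess is wrong.

Flipping one label changes the data law by squared Hellinger distance at most $K\nu_h(s)\Delta_h(s)\le1/16$. The total variation distance is then at most $1/4$, so each cell is missed with probability at least $3/8$. It follows that at least a quarter of $F$ is missed with probability at least $1/6$.

Since $1/6>1/8$, there is an outcome on which this happens and the learned policy is $\varepsilon$-optimal. Let $F'\subset F$ be the cells not missed on that outcome. All rows used by the learned policy are available in an instance with set $F'$. Therefore
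$$|F'|\le\tfrac34|F|,\qquad\Phi(F)\le\Phi(F')+\varepsilon.$$
Starting from all cells, at most $1+\log_{4/3}(SH)$ repetitions reach $\emptyset$. ∎

Now fix $\eta\le1/2$ and a pair $\mathsf c=(r,P)$, $\mathsf c'=(r',P')$ as in Definition 3. We may give $\mathsf c'$ the row $(0,\delta_\bot)$ at rare cells, since this only lowers its value. Put
$$\gamma=\min\{1,\eta/d_h(s)\},\qquad\xi=\frac{\varepsilon}{2H^2},\qquad\zeta=\xi\eta,\qquad P''=(1-\xi)P'+\xi P.$$
Then $D^2(P,P'')\le2\gamma$ at every cell, $\xi\le1/4$ and $\log(1/\xi)\le\ell$. Convexity in the law, applied at each step, gives
$$V(r',P'')\le V(\mathsf c')+\xi H^2.\tag{4}$$

**Lemma 16.** Let $q\ge\max\{\ell,2\}$. At each cell there is a function $g:\mathcal S\to[-13q,1/q]$ such that the vectors $P^t=Pe^{tg}$ have the following properties.

1. For $t\in[0,q]$, the mass of $P^t$ is at most one. We place the deficit on $\bot$. Also, $P^1\le P''$ on $\mathcal S$.
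2. For $t\in[0,q]$, we have $\sum_{x\in\mathcal S}(\sqrt{P^t(x)}-\sqrt{P(x)})^2\le cq^4\gamma$.
3. For $t,t'\in[0,1]$, we have $D^2(P^t,P^{t'})\le cq^2\gamma|t-t'|$.

*Proof.* Let $w=\min\{P''/P-1,1/q\}$ on the support of $P$, and $w=0$ elsewhere. Then $w\in[\xi-1,1/q]$. Define
$$g=\log(1+w)-12q\gamma.$$
The range of $g$ and the inequality $P^1\le P''$ follow directly.

Since $w^2\le6(\sqrt{P''/P}-1)^2$, we have $Pw^2\le12\gamma$. By (8),
$$0\le-Pw=\sum_{x\in\mathcal S\cup\{\bot\}}\big(P''(x)-(1+1/q)P(x)\big)_+\le4q\gamma.$$
The inequality $e^y\le1+y+y^2$ for $y\le1$ gives
$$\sum_xP(x)e^{qg(x)}\le e^{-12q^2\gamma}(1+qPw+q^2Pw^2)\le1.$$
Convexity in $t$ now proves item 1.

Next, $|\log(1+w)|\le c\ell|w|$ implies $Pg^2\le cq^2\gamma$. For $t,t'\in[0,q]$, we have $|e^{tg/2}-e^{t'g/2}|\le|t-t'||g|$. This proves item 2 and bounds the contribution of $\mathcal S$ to item 3.

Finally, let $z(t)=P^t(\bot)$. We have $z(0)=0$, $0\le z(1)\le16q\gamma$, and $|z''|\le cq^2\gamma$ on $[0,1]$. The mean value theorem gives $|z'|\le cq^2\gamma$ there. The contribution of $\bot$ to item 3 is at most $|z(t)-z(t')|$, which completes the proof. ∎

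For an array $\tau$ of numbers in $[0,q]$ indexed by cells, let $d^\tau$ be the occupancy of the chain that uses $P^{\tau(h,s)}$ at $(h,s)$.

**Lemma 17.** Let $q=c_1\ell$ for a large absolute constant $c_1$. If $\tau',\tau''$ are such arrays and $\tau=(1-1/q)\tau'+\tau''/q$, then at every cell
$$d^\tau_h(s)\le2\max\{d_h^{\tau'}(s),\zeta/S\}.$$

*Proof.* We first make a crude comparison for an arbitrary array $\tau$. Restrict all kernels to $\mathcal S$. Put $\theta=1+1/H$ and $R_h=(1+H)(\sqrt{P_h^\tau}-\sqrt{P_h})^2$, entrywise. By (8) and Lemma 16,
$$P^\tau_h\le\theta P_h+R_h,\qquad P_h\le\theta P_h^\tau+R_h,\qquad\|d_hR_h\|_1\le cSHq^4\eta.$$
Let $x_h=(d_h^\tau-\theta^{h-1}d_h)_+$ and $y_h=(d_h-\theta^{h-1}d_h^\tau)_+$. Then $x_1=y_1=0$, and
$$x_{h+1}\le x_hP_h^\tau+\theta^{h-1}d_hR_h,\qquad y_{h+1}\le\theta y_hP_h^\tau+d_hR_h.$$
The kernels are substochastic and $\theta^H\le e$. With $E=cSH^2q^4\eta$, we obtain
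$$d^\tau\le e\,d+E,\qquad d\le e\,d^\tau+E.$$

Any two arrays therefore satisfy $d^{\tau''}\le\Lambda\max\{d^{\tau'},\zeta/S\}$, where $\Lambda=cS^2H^2q^4/\xi$. For $c_1$ large enough, $\Lambda\le2^q$.

Each occupancy is a sum over paths of exponentials of affine functions of the array. For the array $\tau$ in the statement, Hölder's inequality gives
$$d^\tau\le(d^{\tau'})^{1-1/q}(d^{\tau''})^{1/q}\le2\max\{d^{\tau'},\zeta/S\}.\qquad∎$$

### C.2 Proof of Theorem 8

It suffices to treat $\eta\le1/2$. Indeed, take a chain with all rewards one and divert a quarter of its first transition to $\bot$. This shows that $\mathcal W_S(1/2)\ge H/8$, while $\mathcal W_S\le H$ always.

Keep the notation above and put $n=1+\eta K/C$, so that $\eta/n\le C/K$. Lemma 17 with $\tau'=0$ gives
$$d^\tau_h(s)\le2\max\{d_h(s),\eta\}=2\eta/\gamma\qquad\text{whenever }0\le\tau\le1.\tag{5}$$

**Step 1: changing the kernels.** Let $\varrho=1/(c_2q^2n)$, with $c_2$ large. Partition $[0,1]$ by
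$$t_0=0,\qquad t_1=\min\Big\{\varrho,\frac1{20qH}\Big\},\qquad t_{j+1}=\min\Big\{1,\;t_j+\varrho,\;\Big(1+\frac1q\Big)t_j\Big\}.$$
There are at most $cq\log(qH)+c/\varrho\le cq^2n$ intervals. We apply Lemma 15 to $(r,P^{t_j})$ and $(r,P^{t_{j+1}})$.

For condition (b), averaging (5) over hybrids gives $\bar d+H\zeta\le3\eta/\gamma$. By Lemma 16,
$$(\bar d+H\zeta)\Delta\le cq^2\eta\varrho\le C/(256K).$$

For condition (a) with $j=0$, the entries of the two kernels on $\mathcal S$ differ by a factor of at most $2^{1/H}$. Every hybrid then has occupancy at most $2\bar d$.

For $j\ge1$, let $\tau$ be the array of a hybrid and let $\bar t=(t_j+t_{j+1})/2$. The array $\tau''=\bar t+q(\tau-\bar t)$ takes values in $[0,2]$. Lemma 17 gives $d^\tau\le2\max\{d^{\bar t},\zeta/S\}$. The arithmetic–geometric mean inequality gives $P^{\bar t}\le(P^{t_j}+P^{t_{j+1}})/2$ on $\mathcal S$, so $d^{\bar t}\le\bar d$. This verifies (a).

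Since $H^2\zeta\le\varepsilon$, summing over the intervals yields
$$V(\mathsf c)-V(r,P^1)\le c\ell^3n\varepsilon.\tag{6}$$

**Step 2: removing the rewards of rare cells.** At rare cells, $P^1\le\xi P$ on $\mathcal S$, so the continuation value is at most $\xi H$. Replace all rare rows by $(1,\delta_\bot)$. This lowers the value by at most $\xi H^2$. By (5), each rare cell still has occupancy at most $2\eta$. The initial cell is not rare.

Let $G(\lambda)$ be the value when each transition into a rare cell is kept with probability $\lambda$ and otherwise sent to $\bot$. Monotonicity and (4) give
$$G(1)\ge V(r,P^1)-\varepsilon,\qquad G(0)\le V(r',P'')\le V(\mathsf c')+\varepsilon.$$
All rare cells at a given step have value one, so the distribution of the kept mass among them does not affect $G$.

Put $I=\lceil2048n\rceil$ and fix $\lambda\in\{0,1/I,\dots,1-1/I\}$. We realize $G(\lambda+1/I)$ and $G(\lambda)$ by chains $\mathsf c^+$ and $\mathsf c^-$. Treat each step $h\ge2$ as follows.

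- If the step has $j\ge2$ rare cells, redistribute the mass entering them identically in both chains. Send a fraction $\lambda$ to the first, a fraction $1/(I(j-1))$ to each other one, and the rest to $\bot$. These other cells pay one in $\mathsf c^+$ and zero in $\mathsf c^-$. Each has occupancy at most $4\eta/I$.
- If the step has one rare cell, keep a fraction $\lambda+1/I$ of its incoming mass in $\mathsf c^+$ and a fraction $\lambda$ in $\mathsf c^-$. Since $D^2$ is at most the $\ell_1$ distance, each preceding cell has $\bar d\,\Delta\le4\eta/I$.

Thus $\bar d\,\Delta\le8\eta/I\le C/(256K)$ everywhere. Occupancies of cells that are not rare agree in all hybrids, and occupancies of rare cells are at most $2\bar d$. Lemma 15 applies with $\zeta=0$.

Summing over $\lambda$ gives $G(1)-G(0)\le c\ell n\varepsilon$. Together with (6), this proves $V(\mathsf c)-V(\mathsf c')\le c\ell^3n\varepsilon$. ∎

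### C.3 A Lemma for Theorems 10 and 11

Let $n=\min\{A,32J\}$ and $0\le\theta<\theta'\le1/2$. A *test family* has the following form.

- At step 1, action 1 *enters*. All other actions lead to an absorbing zero-reward state, `fail`. The first reward is zero.
- An entering trajectory meets at most one of $N$ *decision cells*, each with probability $p/N$. At all other cells after step 1, the actions are identical.
- At a decision cell, at least a quarter of the first $n$ actions are labelled good, and all other actions are bad. Good and bad actions move to `fail` with probabilities $\theta$ and $\theta'$, respectively. Otherwise they move to a fixed absorbing state. Nothing else depends on the labels.
- The behavior policy enters with probability $32/C$. It is uniform on the first $n$ actions at decision cells and plays action 1 elsewhere.

Let $\pi^\circ$ enter, play uniformly among the first $J'=\lceil n/32\rceil\le J$ good actions, and play action 1 elsewhere. Every trajectory is at most $Cn/(32J')\le C$ times as likely under $\pi^\circ$ as under $\mu$. Hence $\pi^\circ$ is $C$-covered.

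For a learned policy forced to enter, let $Y$ be its conditional probability of choosing a bad action, given that it meets a decision cell.

**Lemma 18.** There is an absolute constant $c>0$ such that, if
$$\theta'-\theta\le\frac c{\log n},\qquad\frac{Kp}{CNn}\cdot\frac{(\theta'-\theta)^2}{\theta'}\le\frac c{\log^2n},$$
then every learner has $\Pr(Y\ge1/8)\ge1/5$ for some labelling.

*Proof.* Fix one decision cell and the labels at all other cells. For now, draw its $n$ labels independently and uniformly, without the constraint on the number of good actions.

The posterior odds that action $a$ is good are $\Lambda_a=\prod(1+w)$, where the product runs over its observations. Here $w=\theta/\theta'-1$ on a failure and $w=(\theta'-\theta)/(1-\theta')$ otherwise. If $a$ is bad, then $\mathbb Ew=0$ and $\mathbb Ew^2\le2(\theta'-\theta)^2/\theta'$.

Let $q=\log_2(600n)$. For small $c$, we have $qw\le1$, so $(1+w)^q\le1+qw+q^2w^2$. Independence of the trajectories gives
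$$\mathbb E_{\rm bad}\Lambda_a^q\le\Big(1+\frac{32p}{CNn}q^2\,\mathbb Ew^2\Big)^K\le e.$$
Since $\Pr_{\rm good}(\Lambda_a>2)=\mathbb E_{\rm bad}[\Lambda_a;\Lambda_a>2]$, the event $\Lambda_a>2$ has probability at most $e2^{1-q}$ under either label. Thus, with probability at least $0.99$, every action has posterior probability at least $1/3$ of being bad.

The learned action at this cell is therefore bad with probability at least $0.33$. Fewer than $n/4$ labels are good with probability at most $e^{-n/8}<0.02$. After conditioning on the constraint, the error probability is still at least $0.31$.

Use this conditioned prior independently at all cells. Then $\mathbb EY\ge0.31$, and $0\le Y\le1$ implies $\Pr(Y\ge1/8)\ge1/5$. ∎

### C.4 Proof of Theorem 10

Put $\alpha=1/L$, $j=\lceil T/4\rceil$ and $J=1$. Use an initial state `road`, absorbing states `top` and `fail`, and $S-3$ decision states. The only rewards are at `top`, which pays one in each of the last $j$ steps.

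Each of the first $H-2j$ transitions of an entering trajectory diverts it to `top` with probability $1-\alpha$. An undiverted trajectory follows `road` to a uniformly random decision state at a uniformly random step in $\{H-2j+1,\dots,H-j\}$. A successful decision leads to `top`. This is a test family with $p=\alpha^{H-2j}$ and $N=j(S-3)$.

Take $\theta=\alpha/4$ and $\theta'=\alpha(1/4+\Delta)$, with $0<\Delta\le1/4$. Good and bad actions have values $3j/4$ and $3j/4-j\Delta$. The policy $\pi^\circ$ is deterministic and has value $3j/4$.

CVaR is at most the conditional mean on any event of probability at least $\alpha$. Condition on not being diverted at each of the first $H-2j$ transitions, and use the ordinary mean until the decision. This bounds the value of any Markov policy by $3j/4-j\Delta Y$. In particular, $\pi^\circ$ is optimal.

Since $\alpha\ge1-1/T$ and $2j-2\le T/2$, we have $p\alpha\le2\alpha^{H-1}$. Lemma 18 therefore applies with
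$$\Delta=c\min\big\{1,\sqrt{TL^{H-1}SC/K}\big\}.$$
On some instance, the suboptimality is at least $j\Delta/8$ with probability at least $1/5>1/8$. ∎

### C.5 Proof of Theorem 11

**Part 1.** Fix $p\in(0,1]$. Put $h_1=\lceil H/2\rceil$ and $M'=H-h_1\ge M/2$.

On entering, a trajectory moves with probability $1-p$ to an absorbing state `top`, which pays $M$ in total. Otherwise it follows a zero-reward `road` to a uniformly random one of $S-4$ decision states at a uniformly random step in $\{2,\dots,h_1\}$. Decisions pay zero. Success leads to an absorbing state `rescue`, which pays one at each step after $h_1$. This is a test family with $N\ge SH/8$.

Let $G(\vartheta)$ be the OCE of
$$(1-p)\delta_M+p(1-\vartheta)\delta_{M'}+p\vartheta\,\delta_0.$$
The function $G$ is convex and nonincreasing. Any policy has value at most $G(\theta+Y(\theta'-\theta))$, so $\pi^\circ$ is optimal.

We have $G(1)=M-\psi(p)$. Monotonicity and concavity give $G(0)\ge\rho((M+X_p)/2)\ge M-\psi(p)/2$. Convexity then gives $G(0)-G(1/2)\ge\psi(p)/4$.

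Put $\eta=HSJC/K$ and $I=\lceil c_3\log n\cdot\max\{1,\sqrt{p/\eta}\}\rceil$. Let $\theta_i=i^2/(2I^2)$ for $0\le i\le I$. Some consecutive pair $(\theta,\theta')$ satisfies $G(\theta)-G(\theta')\ge\psi(p)/(4I)$. Every consecutive pair satisfies
$$\theta'-\theta\le1/I,\qquad(\theta'-\theta)^2/\theta'\le2/I^2.$$
Since $n\ge J$, Lemma 18 applies for large $c_3$. On the event $Y\ge1/8$, convexity gives suboptimality at least $\psi(p)/(32I)$. Taking the supremum over $p$ proves part 1.

**Part 2.** Take $J=n=A$ and $p=\alpha/2$. Choose distinct $x_1,\dots,x_{J'}\in[0,1]$, and put $y_i=M'-x_i$. Modify the construction as follows.

- At step 2, the branch of probability $p$ passes through a uniformly random one of $J'$ states, the $i$-th of which pays $x_i$. Decisions occur at steps $3,\dots,h_1$.
- The absorbing states pay only after step $h_1$. The totals are $M'$ for `top`, $M'-1$ for `rescue`, and $y_i$ for the $i$-th of $J'$ new prize states.
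- With probability $\chi=\min\{1-\alpha,1/(20K)\}$, the outcome of a decision is overridden. For $i\le J'$, the $i$-th good action then reaches prize $i$ with probability $\sqrt{(M'-1)/y_i}$ and otherwise fails. All other actions fail when overridden.

Since $J'\le S/16$, there is still room for $N\ge SH/8$ decision cells.

Every entering policy has $\Pr(R<M')\le\alpha$ and $\Pr(R>M')\le1-\alpha$. Its CVaR is therefore $M'-\alpha^{-1}\mathbb E(M'-R)_+$, which is positive. By convexity in the law, an optimal policy enters with probability one.

After the reward $x_i$, an override of the $j$-th good action reduces the expected shortfall by
$$\sqrt{M'-1}\;\frac{\min\{y_i,y_j\}}{\sqrt{y_j}}.$$
This is uniquely maximized at $j=i$. The optimal policy thus plays the $i$-th good action after $x_i$, and it is unique in the stated sense. Taking action 1 wherever actions are identical, it has the same occupancies as $\pi^\circ$, so it is $C$-covered.

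Any policy has suboptimality at least $\frac12(1-\chi)(M'-1)(\theta'-\theta)Y$. Without overrides, the construction is a test family. Lemma 18 applies to it with
$$\theta=\frac14,\qquad\theta'-\theta=\frac c{\log A}\min\Big\{1,\sqrt{\frac{HSAC}{\alpha K}}\Big\}.$$
Overrides change the data law by at most $K\chi\le1/20$ in total variation. Hence $\Pr(Y\ge1/8)\ge3/20>1/8$ on some instance, which proves part 2. ∎

## D Other Supporting Lemmas

We use the standard facts that $D^2$ is convex, is subadditive on products and obeys data processing. It is at most the $\ell_1$ distance and either KL divergence, and total variation is at most $D$. Expanding $P'=(\sqrt P+(\sqrt{P'}-\sqrt P))^2$ gives
$$|(P'-P)f|\le2\sqrt{D^2(P,P')\,Pf^2}+D^2(P,P')\|f\|_\infty,\tag{7}$$
and, entrywise for every $q>0$,
$$P'\le(1+1/q)P+(1+q)(\sqrt{P'}-\sqrt P)^2.\tag{8}$$
The minimax theorem is used only for continuous concave–convex functions on products of compact convex subsets of Euclidean spaces.

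**Lemma 19 (Feige, 2006, Theorem 1).** If $X_1,\dots,X_m$ are independent and nonnegative with means at most one, then $\Pr(\sum_iX_i<\sum_i\mathbb EX_i+1)\ge1/13$.

The next inequality is known up to its constant (Jayram, 2009; Foster et al., 2024). We include a short proof.

**Lemma 20.** Let $p,p'$ be laws of a finite-valued process $(Y_1,\dots,Y_H)$. Let $D_h^2$ be the squared Hellinger distance between their conditional laws of $Y_h$ given the past. Then $D^2(p,p')\le10\Sigma$, where $\Sigma=\mathbb E_p\sum_hD_h^2$.

*Proof.* Under $p$, let $W_h$ be the square root of the likelihood ratio $p'/p$ of the first $h$ coordinates. Then $W_h^2$ is a supermartingale, and the conditional mean of $W_h$ is $W_{h-1}(1-D_h^2/2)$.

Let $\tau$ be the first time that $W_h>2$, or $H$ if there is none. Then $1-\mathbb EW_\tau\le\Sigma$, and so $\mathbb E(W_\tau-1)^2\le2\Sigma$. Since $x\le2(x-1)^2$ for $x>2$,
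$$\mathbb EW_H\ge\mathbb E[W_\tau;W_\tau\le2]\ge1-5\Sigma.$$
Finally, $D^2(p,p')=2-2\mathbb EW_H$. ∎
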